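# Rebuilding Sketches for Influence Maximization: Tight Bounds on the Number of Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Sketch-based algorithms for influence maximization summarize the set of nodes reachable from each node and select seeds from these summaries. As seeds accumulate, the sketches are rebuilt on the part of the input that is still uncovered. The SKIM algorithm of Cohen, Delling, Pajor, and Werneck updates them after every seed. A recent algorithm rebuilds them $O(\epsilon^{-2}\log^2 n)$ times.

We determine how many rebuilds are needed by algorithms that see the input only through mergeable $b$-bit sketches. The sketches may be chosen adaptively and propagated in both directions, and computation is unlimited. For polynomially many propagation instances and $b\ge\log^{11}n$, the number of rounds that is necessary and sufficient for a $(1-1/e-\epsilon)$-approximation with $s$ seeds, for a small fixed $\epsilon$, is
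$$\Theta\Bigl(1+\min\bigl\{\log_b s,\ \sqrt{\log_b(n/s)}\bigr\}\Bigr).$$
For polylogarithmic $b$ and the worst $s$, this is $\Theta(\sqrt{\log n/\log\log n})$. The lower bound holds for a single instance, even for ratio $1/b$.

With polylogarithmic sketches our algorithm runs in near-linear time. In $O(\sqrt{\log_b n})$ rounds it orders all nodes so that every prefix has the guarantee. It must depart from the greedy rule to do so: selecting a node of nearly maximum marginal gain at every step requires $\Omega(\log_b n)$ rounds.

## 1 Introduction

Influence maximization asks for $s$ seed nodes that reach as many nodes as possible, on average over a collection of directed graphs called propagation instances [13]. The greedy algorithm attains the ratio $1-(1-1/s)^s$ for all $s$ simultaneously [16], but evaluating its marginal gains is expensive.

Cohen, Delling, Pajor, and Werneck [9] proposed working with *combined reachability sketches*, which extend the sketches of Cohen [8] to many instances. They used them in two ways. Their influence oracle builds the sketches once and merges them to answer queries. Their maximization algorithm, SKIM, passes to a *residual problem* after each seed and updates the sketches accordingly. They credit this step for the accuracy of SKIM, and they mention batching as a route to more concurrency. This raises the question of how much residual computation is needed. Could good seeds be selected from the oracle's sketches alone, or after a constant number of rebuilds?

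Later work gives upper bounds and heuristics. Göktürk and Kaya [12] rebuild whenever the observed estimation error crosses a threshold. Spaeh, Haris, Ene, and Nguyen [18] point out that reusing ranks creates dependencies that the analysis of SKIM does not account for. They give a near-linear-time $(1-1/e-\epsilon)$-approximation that builds fresh sketches $O(\epsilon^{-2}\log^2 n)$ times. At the other extreme, one build suffices if the sketch size grows linearly with $s$; see Bateni, Esfandiari, and Mirrokni [5].

The lower bounds we know concern other kinds of access. Approximate coverage values alone do not suffice for efficient maximization [5], but a sketch holds more than a value. For general submodular functions and polynomially many value queries per round, $O(\log n)$ rounds suffice and $\Omega(\log n/\log\log n)$ are needed [3, 4]. The closest result is by Assadi and Khanna [2], who prove round lower bounds for distributed maximum coverage. There, the difficulty is that each machine holds many sets. Here, every set gets its own sketch.

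**Contributions.** We give matching bounds for algorithms that access the input through mergeable sketches of $b$ bits. The model is defined in Section 2. It includes bottom-$k$ and HyperLogLog sketches, as well as forward and reverse searches from arbitrary sets of nodes. Section 3 collects the properties of mergeable sketches that we use.

Section 4 proves three unconditional lower bounds, each for a single instance.

- For $s\le 2^{\sqrt{\log n}/6}$, the ratio achievable in $r$ rounds is at most $(O(br))^r/s$. In this range, sketches that are built once, like those of the oracle, need $\Omega(s)$ bits to give a constant ratio.
- For every $s$ and $b\ge\log n$, a ratio above $1/b$ requires $\Omega(\min\{\log_b s,\sqrt{\log_b(n/s)}\})$ rounds.
- For $b\ge\log n$, following the greedy rule at every step, even within a factor of $b$, requires $\Omega(\log_b n)$ rounds.

Section 5 presents an algorithm that uses only residual bottom-$k$ sketches. For polynomially many instances and $b\ge\log^{11}n$, it matches the first bound up to a polylogarithmic factor per round, and the second up to a constant. It lowers the number of rounds from the $O(\epsilon^{-2}\log^2 n)$ of [18] to $O(\sqrt{\log n/\log\log n})$, keeps near-linear time, and provides a guarantee for every prefix.

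Several ingredients come from earlier work. Alternating random selection with filtering is used in [4, 15]. Spending a small part of the budget on random seeds, in order to simplify the residual problem, is used by Zhang [19]. Computing independent sketches together and consuming them one at a time is due to Ahn, Guha, and McGregor [1]. Our hard inputs hide a few neighbors among many at a sequence of scales, in the spirit of the $\Omega(\sqrt{\log n/\log\log n})$ locality bound of Kuhn, Moscibroda, and Wattenhofer [14]. That bound does not apply here, because our algorithms see all sketches at once.

The lower bounds are about access through sketches, and they do not bound running time. The hard inputs are easy for an algorithm that reads their edges. Reverse influence sampling [6, 17, 19] is also outside the model, since it does not cap the number of samples recorded at a node.

## 2 Model

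The input consists of $\ell$ directed graphs $G^{(i)}=(V,E^{(i)})$ on $n\ge4$ nodes. Following [9], the *combined reachability set* $R_u$ contains the pairs $(v,i)$ such that $u$ reaches $v$ in $G^{(i)}$. Every node reaches itself. For a pair $z$, let $T_z=\{u: z\in R_u\}$. We write
$$R_S=\bigcup_{u\in S}R_u,\qquad f(S)=|R_S|,\qquad f(u\mid S)=|R_u\setminus R_S|,\qquad \mathrm{OPT}_s=\max_{|S|\le s}f(S).$$
The influence of $S$ is $f(S)/\ell$. Logarithms with no stated base are binary.

A map $\phi$ from the subsets of a finite set to $\{0,1\}^b$ is *mergeable* if $\phi(A\cup A')$ is determined by $\phi(A)$ and $\phi(A')$. This property is what allows sketches to be propagated along edges.

An algorithm knows $V$ and $\ell$, and learns about the edges in $r\ge1$ *rounds*. Each round has two passes.

1. **Forward pass.** The algorithm chooses a $b$-bit mergeable map $\psi$ on sets of nodes and receives $\psi(T_z)$ for every pair $z$.
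2. **Reverse pass.** It then chooses a $b$-bit mergeable map $\phi$ on sets of pairs and receives $\phi(R_u)$ for every node $u$.

Each map may depend on random bits and on all earlier answers. There is no limit on its description length or on the computation between passes. The sequence of answers is the *transcript*.

For example, the one-bit map $\psi(A)=[A\cap H\neq\emptyset]$ reveals $R_H$. Given ranks on the pairs, the map that keeps the $k$ lowest-ranked pairs of $A\setminus R_H$ is mergeable. It yields the *residual bottom-$k$ sketches* for $H$. Thus the oracle of [9] uses one round, and SKIM, up to tie-breaking, uses one round per seed. A tuple of mergeable maps is mergeable, so several computations can share a round.

## 3 Mergeable Sketches

Fix a $b$-bit mergeable map $\phi$. We say that $A$ *absorbs* $Y$ if $\phi(A\cup Y)=\phi(A)$. The facts below are known in other forms. Small generating subsets are used by Cohen, Nelson, Sarlós, Singhal, and Stemmer [10], and Lemma 3.2 is the sampling argument of Clarkson [7] and of Gärtner and Welzl [11].

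**Lemma 3.1.**

(a) *If $A$ absorbs $Y$, then any two supersets of $A$ that agree outside $Y$ have the same sketch.*

(b) *If $A$ absorbs $Y$ and $Y'$, then it absorbs $Y\cup Y'$.*

(c) *Every set is absorbed by one of its subsets of size at most $b$.*

*Proof.* If two sets have equal sketches, this remains true after adding the same set to both. For (a), this gives $\phi(F\cup Y)=\phi(F)$ for every $F\supseteq A$, and the two supersets have the same union with $Y$. For (b), it gives $\phi(A\cup Y\cup Y')=\phi(A\cup Y')=\phi(A)$.

For (c), let $Q$ be a minimal subset with the same sketch as the given set. Suppose that $Q_1,Q_2\subseteq Q$ have equal sketches and $x\in Q_1\setminus Q_2$. Adding $Q\setminus\{x\}$ to both gives $\phi(Q)=\phi(Q\setminus\{x\})$, contradicting minimality. All subsets of $Q$ therefore have distinct sketches, so $|Q|\le b$. ∎

**Lemma 3.2.**

(a) *Suppose each element of a fixed set independently joins $Y$ with probability $\rho$, joins $A$ with probability $(1-\rho)p$, and otherwise joins neither. Then $A$ fails to absorb $Y$ with probability at most $b\rho/p$.*

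(b) *Suppose $C$ contains each element of a set $Z$ independently with probability $q$. The expected number of elements of $Z$ that $C$ does not absorb is at most $b/q$.*

*Proof.* (a) Condition on $A\cup Y$, and fix a subset $Q$ of it as in Lemma 3.1(c). Each element of $Q$ lies in $Y$ with probability $\rho/(\rho+(1-\rho)p)\le\rho/p$. If none does, then $Q\subseteq A$, and $A$ absorbs $Y$ by Lemma 3.1(a).

(b) Let $a_z$ be the probability that $\phi(C\cup\{z\})\ne\phi(C\setminus\{z\})$. This event is independent of whether $z\in C$. Hence $q\sum_z a_z$ is the expected number of elements of $C$ whose removal changes the sketch. By Lemma 3.1(a), all such elements belong to the subset given by Lemma 3.1(c), so $q\sum_z a_z\le b$. The expectation in the statement is $(1-q)\sum_z a_z$. ∎

## 4 Lower Bounds

All statements in this section apply to randomized algorithms and use $\ell=1$.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $s\le2^{\sqrt{\log n}/6}$, and suppose $\alpha^*=(Cbr)^r/s<1$. For every $r$-round $b$-bit algorithm that returns $s$ seeds $S$, there is an $n$-node input on which $f(S)\le\alpha^*\,\mathrm{OPT}_s$ with probability at least $0.9$.*

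*Moreover, no $r$-round $b$-bit algorithm returns a number in $[\alpha^*\mathrm{OPT}_s,\mathrm{OPT}_s]$ with probability at least $2/3$ on every $n$-node input.*

**Theorem 4.2.** *Let $b\ge\log n$, $s\le n$, and*
$$1\le r\le\tfrac1{40}\min\bigl\{\log_b s,\ \sqrt{\log_b(n/s)}\bigr\}.$$
*For every $r$-round $b$-bit algorithm that returns $s$ seeds $S$, there is an $n$-node input on which $f(S)\le\mathrm{OPT}_s/b$ with probability at least $0.9$.*

Both theorems follow from one construction. Each valuable node reaches a private set, which is hidden under a sequence of shared *cores* of decreasing size. In a reverse pass, the largest unknown core absorbs all the smaller ones. Smaller cores are reached by fewer nodes, and in a forward pass the more numerous nodes absorb these rarer ones. Each round therefore uncovers only one core.

### 4.1 The Hard Inputs

Fix $b,r,s$ and real parameters $\kappa\ge2$ and $0<\delta\le1/100$. Let
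$$B=4\kappa br/\delta,\qquad \alpha=B^r/s,\qquad J=\lceil2\log_\kappa s\rceil,$$
and assume $\alpha\le1/100$. Then $s\ge100B\ge800br/\delta$ and $J\ge2r$. Set
$$M=s^5,\quad N=s^{8r+J+12},\quad \rho=s^{-8},\quad p=\alpha/s,\quad q_t=B^{r+1-t}/s,\quad \gamma=2s^{-J-3}.$$
Note that $p\ge s^{-2}$ and $N+M\le s^{12J}$.

The graph has $N$ *sources* and a set $Z$ of $M$ *targets*, and all edges go from sources to targets. Any further nodes are isolated. The distribution $\mathcal D_0$ makes the following independent choices.

- **Levels.** $Y_0$ is the set of sources. For $t=1,\dots,r+1$, the set $Y_t$ keeps each member of $Y_{t-1}$ independently with probability $\rho$.
- **Cores.** For $t=1,\dots,r$, the core $C_t$ contains each target independently with probability $q_t$.
- **Private sets.** For each source $u$, the set $P_u$ contains each target independently with probability $p$.

The out-neighbors of a source $u$ are
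$$\Gamma_u=P_u\cup\bigcup_{1\le t\le r:\ u\in Y_t}C_t .$$

The distribution $\mathcal D_1$ differs in one respect. Each member of $Y_{r+1}$ is independently *special* with probability $\gamma$, and the private set of a special source is drawn with probability $1/s$ in place of $p$.

**Lemma 4.3.** *Under $\mathcal D_1$, we have $\mathrm{OPT}_s\ge M/2$ with probability at least $1-\delta$. Under $\mathcal D_0$, with probability at least $1-\delta$, every set $S$ of nodes satisfies*
$$f(S)\le\alpha M\,(2+3|S|/s).\tag{1}$$

*Proof.* Under $\mathcal D_1$, the number of special sources is binomial with mean $2s$, so it is at least $s$ except with probability $e^{-s/4}$. The private sets of the first $s$ of them cover each target independently with probability at least $1-1/e$. By a Chernoff bound, they cover at least $M/2$ targets except with probability $e^{-s}$.

Under $\mathcal D_0$, the total size of the cores has mean between $\alpha M\ge s^4$ and $1.01\alpha M$. It exceeds $2\alpha M$ with probability at most $e^{-s}$. Since $pM\ge s^3$ and $\ln N\le s^2$, the probability that some private set is larger than $2pM$ is at most $Ne^{-pM/3}\le e^{-s}$. When neither happens, each node covers at most $2pM+1\le3\alpha M/s$ nodes outside the cores.

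In both cases the total failure probability is below $\delta$, because $s\ge800/\delta$. ∎

### 4.2 Analysis

**Lemma 4.4.** *Consider an algorithm that performs $r$ rounds and then one more forward pass. Its transcripts under $\mathcal D_0$ and $\mathcal D_1$ have total variation distance at most $3\delta$, even when its random bits are included in the transcript.*

It suffices to prove the lemma for deterministic algorithms. We extend the algorithm arbitrarily to answer sequences that no graph produces.

#### 4.2.1 The Ideal Run

We define an *ideal run*, whose answers use only part of the input. It maintains a growing set of *exposed* targets, starting from $D_0=\emptyset$. Let $\psi_t$ and $\phi_t$ be the maps that the algorithm chooses in round $t$ of this run.

In both passes of round $t$, sources outside $Y_t$ have their true out-neighbors. Sources $u\in Y_t$ are treated as follows.

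- Forward pass $t$, for $t\le r+1$, is answered as if $u$ had out-neighbors $C_1\cup\dots\cup C_{t-1}\cup(P_u\cap D_{t-1})$.
- For reverse pass $t$, for $t\le r$, let $D_t$ consist of $D_{t-1}$ and all targets that $C_t$ does not absorb under $\phi_t$. The pass is answered as if $u$ had out-neighbors $C_1\cup\dots\cup C_t\cup(P_u\cap D_t)$.

Let $A_{t,z}=\{u\in Y_{t-1}\setminus Y_t: z\in P_u\}$ and $d=\lfloor s/\kappa\rfloor$. The ideal run is *clean* if

1. $C_{t+1}\cap D_t=\emptyset$ for all $t<r$;
2. $|D_r|\le d$;
3. $A_{t,z}$ absorbs $Y_t$ under $\psi_t$, for all $t\le r+1$ and all $z\in Z\setminus D_{t-1}$.

**Claim 4.5.** *If the ideal run is clean, its transcript equals the real transcript.*

*Proof.* We use induction on the passes, so the real and ideal runs choose the same map in the pass under consideration. Since the exposed sets grow, condition 1 implies that $D_t$ is disjoint from every $C_j$ with $j>t$.

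In forward pass $t$, only the answers at targets can differ. The real and ideal versions of $T_z$ agree outside $Y_t$. If $z\in D_{t-1}$, then $z$ lies in no core $C_j$ with $j\ge t$, so the two versions are equal. If $z\notin D_{t-1}$, both versions contain $A_{t,z}$. They then have the same sketch, by condition 3 and Lemma 3.1(a).

In reverse pass $t$, only the answers at sources $u\in Y_t$ can differ. Both versions of $R_u$ contain $C_t$, and they differ only within $Z\setminus D_t$. By Lemma 3.1(b), $C_t$ absorbs $Z\setminus D_t$. By Lemma 3.1(a), the sketches agree. ∎

**Claim 4.6.** *Under $\mathcal D_0$, the ideal run is clean with probability at least $1-2\delta$.*

*Proof.* The answers that precede the choice of $\phi_t$ do not involve $C_t,\dots,C_r$. Lemma 3.2(b) therefore gives
$$\mathbb E|D_t|\le\sum_{j\le t}b/q_j\le2b/q_t.$$
The core $C_{t+1}$ is independent of $D_t$, so they intersect with probability at most $2bq_{t+1}/q_t=2b/B$. Condition 1 thus fails with probability at most $2br/B\le\delta/4$. Since $\mathbb E|D_r|\le2bs/B$, Markov's inequality shows that condition 2 fails with probability at most $2b\kappa/B\le\delta/2$.

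For condition 3, view the ideal run as reading the independent coins that define the input, and condition on the coins read before forward pass $t$. These determine $\psi_t$, $Y_{t-1}$, and $D_{t-1}$. For $u\in Y_{t-1}$ and $z\notin D_{t-1}$, the run has read neither the coin for $u\in Y_t$ nor the coin for $z\in P_u$. By Lemma 3.2(a), $A_{t,z}$ fails to absorb $Y_t$ with probability at most $b\rho/p$. The sum over $t$ and $z$ is at most $(r+1)Mb\rho/p\le(r+1)b/s\le\delta$. ∎

#### 4.2.2 Hiding the Special Sources

*Proof of Lemma 4.4.* Write $Y=Y_{r+1}$. Condition on the levels, the cores, and the private sets of the sources outside $Y$. These have the same law under both distributions.

What remains is the binary matrix $([z\in P_u])_{u\in Y,\,z\in Z}$. The ideal run reads a column of this matrix only when its target becomes exposed. Stop the run if it needs more than $d$ columns, in which case it is not clean. If it needs fewer, read further columns until there are $d$. The resulting $|Y|\times d$ matrix, with columns in the order read, determines whether the run is clean. If the run is clean, the matrix also determines the transcript.

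Given the set of special sources, the columns are independent and identically distributed. Choosing them adaptively therefore does not change the law of this matrix. Let $\mu$ and $\nu$ be the laws of $d$ independent bits with means $p$ and $1/s$, respectively. The rows of the matrix are independent, with law $\mu$ under $\mathcal D_0$ and law $(1-\gamma)\mu+\gamma\nu$ under $\mathcal D_1$.

Under $\nu$, a row has more than $J$ ones with probability at most $(d/s)^{J+1}\le\kappa^{-J}\le s^{-2}$. Let $\nu'$ be $\nu$ conditioned on having at most $J$ ones. Replacing $\nu$ by $\nu'$ changes the law of the matrix by at most $|Y|\gamma s^{-2}$ in total variation.

Pointwise, $\nu'/\mu\le2\alpha^{-J}\le2s^J$. Hence
$$\mathrm{KL}\bigl((1-\gamma)\mu+\gamma\nu'\,\big\|\,\mu\bigr)\le\chi^2\bigl((1-\gamma)\mu+\gamma\nu'\,\big\|\,\mu\bigr)=\gamma^2\chi^2(\nu'\,\|\,\mu)\le2\gamma^2s^J.$$
Relative entropy adds over independent rows. By Pinsker's inequality, the two laws of the matrix are at distance at most
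$$|Y|\gamma s^{-2}+\sqrt{|Y|\gamma^2s^J}.$$
Since $\mathbb E|Y|=s^{J+4}$, the expectation of this bound is at most $4/s\le\delta$.

We can thus couple the two inputs so that the conditioned data agree, and the matrices agree with probability at least $1-\delta$. By Claim 4.6, with probability at least $1-3\delta$ both ideal runs are clean and have the same transcript. By Claim 4.5, the real transcripts then agree. ∎

#### 4.2.3 Approximation Ratio

Suppose an $r$-round algorithm returns a set $S$ of any size. One more forward pass reveals $f(S)$, and hence whether (1) holds. Lemmas 4.3 and 4.4 therefore give
$$\Pr_{\mathcal D_1}\bigl[f(S)\le\alpha M(2+3|S|/s)\bigr]\ge1-4\delta.\tag{2}$$

*Proof of Theorem 4.1.* Take $\kappa=2$, $\delta=1/100$, and $C=80000$. Then $\alpha\le\alpha^*/100<1/100$. The construction fits in $n$ nodes, since $12J\log s\le36\log^2s\le\log n$.

By (2) and Lemma 4.3, under $\mathcal D_1$ we have $f(S)\le5\alpha M\le10\alpha\,\mathrm{OPT}_s$ with probability at least $0.95$. Averaging gives a fixed input with this property.

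An estimator as in the statement would return a number above $5\alpha M$ with probability at least $2/3-\delta$ under $\mathcal D_1$, and at most $1/3+\delta$ under $\mathcal D_0$. This contradicts Lemma 4.4. ∎

*Proof of Theorem 4.2.* The hypotheses imply $b\ge1600$ and $r\le b$. Use the construction with $\kappa=b$, $\delta=b^{-2}$, and budget $s_0=b^{6r+2}$ in place of $s$. Then $B\le b^6$, $\alpha\le\delta$, and $J=12r+4$. Moreover, $s_0\le s$, and the construction has at most $s_0^{12J}\le b^{1536r^2}\le n/s$ nodes.

The input consists of $K=\lfloor s/s_0\rfloor$ disjoint, independent draws from $\mathcal D_1$, padded with isolated nodes. By Lemma 4.3 and Markov's inequality, with probability at least $1-2\delta$ at least half the copies contain $s_0$ seeds that cover $M/2$ nodes. In that case $\mathrm{OPT}_s\ge KM/4$.

Let $S_i$ be the part of the output in copy $i$. Fixing the other copies leaves an $r$-round $b$-bit algorithm on copy $i$, so (2) applies to $S_i$. We always have $f(S_i)\le M+|S_i|$. Summing over the copies and using $s\le2Ks_0$,
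$$\mathbb E f(S)\le2\alpha MK+3\alpha Ms/s_0+4\delta MK+s\le13\delta KM.$$
So $f(S)>KM/(4b)$ has probability at most $52/b$. Since $52/b+2\delta<0.1$, averaging gives the required input. ∎

### 4.3 Following the Greedy Rule

SKIM aims to select a node of nearly maximum marginal gain in each iteration. The next theorem shows that this costs essentially one round per seed for the first $\Omega(\log_b n)$ seeds.

**Theorem 4.7.** *Let $b\ge\log n$, $r\ge1$, and $n\ge2b^{7(r+2)}$. For every $r$-round $b$-bit algorithm that returns a sequence of $r+2$ nodes, there is an $n$-node input on which, with probability at least $0.9$, some node of the sequence has less than $1/b$ times the largest marginal gain available at its position.*

*Proof.* The hypotheses imply $b\ge100$ and $r+2\le b$. Let $w=b^2$ and $\rho=b^{-7}$. Take $b^{7(r+2)}$ sources and as many targets, and pad with isolated nodes.

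Partition the targets $Z$ into $w$ equal color classes, and give each source an independent uniform color. Draw $Y_0\supseteq\dots\supseteq Y_{r+1}$ as before, with the new $\rho$. Let $Z_1=Z$. For $t\le r$, let $Z_{t+1}$ keep each member of $Z_t$ independently with probability $\rho$, and let $Z_{r+2}=\emptyset$. The *level* of a source is the largest $t$ for which it lies in $Y_t$. A source of level $t$ points to $Z\setminus Z_{t+1}$ and to all targets of its own color.

*The output misses $Y_{r+1}$.* In the ideal run, answer both passes of round $t$ as if every source in $Y_t$ pointed to all of $Z$. By Lemma 3.1(a), these answers equal the real ones provided that

- for every color, the sources of level $t-1$ with that color absorb $Y_t$ under $\psi_t$; and
- $Z_t\setminus Z_{t+1}$ absorbs $Z_{t+1}$ under $\phi_t$.

When $\psi_t$ is chosen, the ideal run has read neither the colors in $Y_{t-1}$ nor the coins that define $Y_t$. When $\phi_t$ is chosen, it has not read the coins that define $Z_{t+1}$. By Lemma 3.2(a), some condition fails with probability at most $r(w^2b\rho+b\rho)\le2/b$. The ideal output does not depend on the coins that define $Y_{r+1}$, so it meets $Y_{r+1}$ with probability at most $(r+2)\rho$.

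*A greedy sequence meets $Y_{r+1}$.* For $t\le r+1$, the number of targets of each color in $Z_t$ has mean $m_t=\rho^{t-1}|Z|/w\ge b^{12}$. With probability at least $0.99$, all these numbers lie in $[m_t/2,2m_t]$ and $Y_{r+1}$ is nonempty. Assume this, and consider a sequence in which every node has at least $1/b$ times the largest gain. Its first node must be a source.

Suppose that at most $r+1$ nodes have been chosen, all of them sources, and that their highest level is $t-1\le r$. The covered targets are $Z\setminus Z_t$ and at most $r+1$ color classes. A member of $Y_{r+1}$ gains at least $(w-r-1)m_t/2\ge wm_t/4$. Every node other than a source of level at least $t$ gains at most $2m_t+1\le3m_t$. Since $12/w<1/b$, the next node must be a source of level at least $t$.

The levels therefore increase strictly, and the sequence meets $Y_{r+1}$ within $r+2$ steps. The failure probabilities above sum to less than $0.1$, and averaging gives a fixed input. ∎

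## 5 Influence Maximization in Few Rounds

Let $\Delta(H)=\max_u f(u\mid H)$. Our algorithm spends an $\epsilon$ fraction of the budget on a set $H$ for which $\Delta(H)$ is not much larger than $\mathrm{OPT}_s/s$. No large shared set can then hide the gains that matter, and one more round suffices to choose all the remaining seeds.

The algorithm has an integer parameter $\beta\ge2$ and reduces $\Delta(H)$ in two stages. The first eliminates all gains above a high threshold. When that threshold is $\beta^a$ times the average gain of a good seed, this takes about $(\log_\beta n)/a$ rounds. The second lowers the threshold by a factor of $\beta$ per round, and takes about $a$ rounds. The two balance at $a=\sqrt{\log_\beta n}$.

**Theorem 5.1.** *Let $0<\epsilon<1$ and let $\beta\ge2$ be an integer. With $b=O(\beta\epsilon^{-3}\log^9(n\ell))$, each of the following can be computed with high probability in time $\tilde O\bigl(\beta\epsilon^{-3}(n\ell+\sum_i|E^{(i)}|)\bigr)$.*

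(a) *An ordering of $V$ whose first $s$ nodes have ratio at least $1-(1-1/s)^s-\epsilon$, for every $s$. This takes at most $2\lceil\sqrt{\log_\beta n}\rceil+1$ rounds.*

(b) *For a given $s$, a set of $s$ seeds with that ratio. This takes at most $\max\{1,\lceil\log_\beta s\rceil\}$ rounds. When $\beta\ge\epsilon^{-1}\log(n\ell)$, it can also be done in $O(1+\sqrt{\log_\beta(n/s)})$ rounds.*

Let $L=\lceil c\log(2n\ell)\rceil$ for a large constant $c$. Each event that we assert with high probability fails with probability $2^{-\Omega(L)}$. There are polynomially many of them, so all hold simultaneously except with probability $(n\ell)^{-\Omega(c)}$. We assume $\epsilon\le1/8$ and prove the ratio with $8\epsilon$ in place of $\epsilon$.

### 5.1 The Algorithm

A *family* for $H$ consists of the residual bottom-$k$ sketches for $H$, computed with fresh independent ranks from $U[0,1]$. We always have $k\ge L$. A family is *complete at rate $p$* if every $R_u\setminus R_H$ has fewer than $k$ pairs of rank at most $p$. Completeness can be checked from the sketches. By a Chernoff bound, it holds with high probability when
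$$p\,\Delta(H)\le k/2.\tag{3}$$
A complete family lists all these pairs. For every $H'\supseteq H$, it therefore determines the pairs of rank at most $p$ in $R_u\setminus R_{H'}$, with no further pass.

The *test at threshold $x$* uses the rate $p=\min\{1,L/x\}$. A node $u$ passes if $R_u\setminus R_H$ contains at least $px$ pairs of rank at most $p$. Since $px\le L$, a family for $H$ decides the test. Suppose the ranks are independent of $H$. Then, with high probability, every node with $f(u\mid H)\ge2x$ passes and every node with $f(u\mid H)\le x/2$ fails.

For an integer $1\le g\le n$, a *thinning step at $x$* updates $H$ and a candidate set $W$ as follows. If $|W|\le g$, add $W$ to $H$. Otherwise, add $gL$ independent uniform draws from $W$ to $H$. Then apply the test to the new $H$, using ranks that have not been used before, and remove from $W$ the nodes that fail.

> **Algorithm 1: Flatten$(g)$**
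>
> In the *short* version, $a=\max\{1,\lceil\log_\beta g\rceil\}$ and Stage 1 is skipped. In the *long* version, $a=\max\{1,\lceil\sqrt{\log_\beta(n/g)}\rceil\}$.
>
> For each power of two $y\in[1,2n\ell]$, run a separate copy of the following in parallel, with $H=\emptyset$, $x_i=8y\beta^i$, and $k=4\beta L$.
>
> - **Stage 1.** Set $W=V$ and perform $a+1$ thinning steps at $x_a$. Each step uses one round to compute a family for the new $H$.
> - **Stage 2.** For $i=a-1,\dots,1$:
>   1. In one round, compute $L$ independent families for the current $H$.
>   2. Set $W=V$ and perform $L$ thinning steps at $x_i$. Step $j$ evaluates its test from family $j$, treating that family as complete.
>
> Return the union of the sets $H$ of all copies.

To *prepare a scale* $\sigma\le2n$, set $g=\lfloor\epsilon\sigma/L^4\rfloor$. Let $H_\sigma$ be the output of Flatten$(g)$, or the empty set if $g=0$. In one more round, compute a family for $H_\sigma$ with $k=\lceil256\beta L^7/\epsilon^3\rceil$. Let $p$ be the largest rate in $\{1,1/2,1/4,\dots\}$ at which this family is complete, and define
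$$\hat f_\sigma(S)=f(H_\sigma)+\frac1p\bigl|\{z\in R_S\setminus R_{H_\sigma}:\ \mathrm{rank}(z)\le p\}\bigr|.$$
This function is monotone and submodular, and the algorithm can evaluate it without further passes.

To *extend a list to scale $\sigma$*, first append the members of $H_\sigma$ that are not yet listed. Then append unlisted nodes greedily with respect to $\hat f_\sigma$ until the list has length $\min\{\sigma,n\}$.

For Theorem 5.1(a), prepare the scales $\sigma=1,2,4,\dots,2^{\lceil\log n\rceil}$ in parallel, using the long version. Then extend the empty list to each scale in turn. For part (b), use the single scale $\sigma=s$, with either version.

### 5.2 Algorithm Analysis

#### 5.2.1 Correctness

Let $\tau=\mathrm{OPT}_g/g$, so that $1\le\tau\le n\ell$.

**Lemma 5.2.** *With high probability, a thinning step at $x$ removes only nodes with $f(u\mid H)<2x$, and it keeps at most $(4\tau/x)|W|$ nodes. If $|W|\le g$, it keeps none.*

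*Proof.* The first and last assertions follow from the definition of the step and the accuracy of the test.

For the second, let $v_1,v_2,\dots$ be independent uniform draws from $W$, and let $e_i=\mathbb E f(v_i\mid H\cup\{v_1,\dots,v_{i-1}\})$. By submodularity, the $e_i$ are nonincreasing and $\sum_{i\le g}e_i\le\mathrm{OPT}_g$. Hence $e_{g+1}\le\tau$. The quantity $e_{g+1}$ is the expected average gain over $W$ after $g$ draws. So, with probability at least $1/2$, a batch of $g$ draws brings this average down to $2\tau$ or less.

The step adds $L$ independent batches, and adding nodes never increases a gain. The final average is therefore at most $2\tau$, except with probability $2^{-L}$. Every node that is kept has gain above $x/2$, so at most a $4\tau/x$ fraction is kept. ∎

**Lemma 5.3.** *The output $H$ of Flatten$(g)$ has size at most $gL^4$. With high probability, $\Delta(H)\le32\beta\tau$.*

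*Proof.* There are at most $L$ copies. Each performs at most $L^2$ thinning steps, and each step adds at most $gL$ nodes. This gives the size bound.

Enlarging $H$ cannot increase $\Delta(H)$, so it suffices to consider the copy with $\tau\le y<2\tau$. We first show that $\Delta(H)<2x_a$ when Stage 2 begins.

- In the short version, $\Delta(\emptyset)\le\mathrm{OPT}_g=g\tau<2x_a$.
- In the long version, each step of Stage 1 shrinks $W$ by a factor of at least $\beta^a$. After $a$ steps, $|W|\le n\beta^{-a^2}\le g$, and the next step empties $W$. Every node had gain below $2x_a$ when it was removed, and gains only decrease.

Now suppose that $\Delta(H)<2x_{i+1}=2\beta x_i$ at the start of iteration $i$ of Stage 2. The test rate is at most $L/x_i$, so (3) holds and all $L$ families are complete at this rate. The tests are therefore evaluated correctly as $H$ grows.

In step $j$, the sets $H$ and $W$ depend only on earlier families and on the random draws of nodes. They are independent of the ranks of family $j$, so Lemma 5.2 applies. Each step at least halves $W$, and after $L$ steps it is empty. Hence $\Delta(H)<2x_i$.

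At the end, $\Delta(H)<2x_1=16\beta y<32\beta\tau$. ∎

**Lemma 5.4.** *Let $\eta=\epsilon/L$, and fix an optimal set $O_s$ for each $s\le n$. For each scale $\sigma$, we have $|H_\sigma|\le\epsilon\sigma$. With high probability,*
$$|\hat f_\sigma(S)-f(H_\sigma\cup S)|\le\eta\max\{f(S),\mathrm{OPT}_\sigma\}\tag{4}$$
*holds for all $S$ of size at most $\sigma$, and for $S=O_1,\dots,O_n$.*

*Proof.* The size bound follows from Lemma 5.3. We also have
$$\Delta(H_\sigma)\le\frac{64\beta L^4\,\mathrm{OPT}_\sigma}{\epsilon\sigma}.$$
If $g\ge1$, this follows from Lemma 5.3 and $g\ge\epsilon\sigma/(2L^4)$. If $g=0$, it follows from $\epsilon\sigma<L^4$ and $\Delta(\emptyset)\le\mathrm{OPT}_\sigma$.

Let $p^*$ be the smallest power of $1/2$ that is at least $\min\{1,\sigma L/(\eta^2\mathrm{OPT}_\sigma)\}$. Then $p^*\Delta(H_\sigma)\le128\beta L^7/\epsilon^3\le k/2$. By (3), the chosen rate is at least $p^*$ with high probability.

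Condition on $H_\sigma$, and fix a set $S$ and a rate $p\ge p^*$. If $p=1$, the estimate is exact. Otherwise, the number of sampled pairs is binomial with mean at most $pf(S)$. By a Chernoff bound, (4) fails at this rate with probability at most
$$2\exp(-\eta^2p\,\mathrm{OPT}_\sigma/3)\le2\exp(-\sigma L/3).$$
A union bound over at most $L$ rates and $(n+1)^\sigma+n$ sets completes the proof. ∎

#### 5.2.2 Rounds and Running Time

Preparing a scale takes $a$ rounds in the short version and $2a+1$ rounds in the long version, counting the final round. If $g=0$, it takes one round. This gives the bound in part (a) and the first bound in part (b). For the second bound in (b), note that $n/g\le2L^4n/(\epsilon s)$, and that $\log_\beta(2L^4/\epsilon)=O(1)$ under the stated assumption.

A round of Flatten computes at most $L^3$ families over all scales and copies, each with $k=4\beta L$. The final round computes at most $L$ families, each with $k=O(\beta L^7/\epsilon^3)$. An entry takes at most $L$ bits, and a forward pass needs one bit per set $H$. Thus $b=O(\beta\epsilon^{-3}L^9)$.

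A family is computed by one forward search per instance, followed by pruned reverse searches, in time $\tilde O(k(n\ell+\sum_i|E^{(i)}|))$ [8; 9, Section 5.2]. The tests and the greedy selection take time near-linear in the total size of the sketches, using inverted lists. This gives the stated running time.

#### 5.2.3 Approximation Ratio

Fix $s$. The first $s$ nodes are appended at scales $\sigma<2s$, for which $\mathrm{OPT}_\sigma\le2\,\mathrm{OPT}_s$. Consider one such scale. Let $S_0\supseteq H_\sigma$ be the list when its greedy steps begin, and let $S_i$ be the list after $i$ of them.

Put $\xi=2\eta\,\mathrm{OPT}_s$. By (4), $\hat f_\sigma(O_s)\ge\mathrm{OPT}_s-\xi$ and $|\hat f_\sigma(S_i)-f(S_i)|\le\xi$. Since $\hat f_\sigma$ is monotone and submodular, each greedy step satisfies
$$\hat f_\sigma(S_{i+1})-\hat f_\sigma(S_i)\ge\bigl(\mathrm{OPT}_s-\xi-\hat f_\sigma(S_i)\bigr)/s.$$
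Iterating this inequality and returning to $f$ gives
$$\mathrm{OPT}_s-f(S_i)\le(1-1/s)^i\bigl(\mathrm{OPT}_s-f(S_0)\bigr)+2\xi.\tag{5}$$

Let $S$ be the prefix of length $s$, and let $h$ be the number of its nodes that were appended as members of some $H_\sigma$. Then $h\le\sum_{\sigma<2s}\epsilon\sigma\le4\epsilon s$, where the sum is over the scales in use. Appending these nodes cannot increase the gap to $\mathrm{OPT}_s$. Applying (5) at each of at most $L$ scales,
$$1-\frac{f(S)}{\mathrm{OPT}_s}\le(1-1/s)^{s-h}+4\eta L\le(1-1/s)^s+\frac hs+4\epsilon\le(1-1/s)^s+8\epsilon.$$
This completes the proof of Theorem 5.1. ∎

### 5.3 Tightness

**Corollary 5.5.** *Fix $0<\epsilon<1/2$. Let $n$ be sufficiently large, $\ell\le n^{O(1)}$, and $b\ge\log^{11}n$. Consider algorithms that succeed with probability at least $2/3$.*

(a) *The optimal number of rounds for a $(1-1/e-\epsilon)$-approximation with $s$ seeds is $\Theta(1+\min\{\log_b s,\sqrt{\log_b(n/s)}\})$.*

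(b) *For an ordering with this guarantee on every prefix, it is $\Theta(1+\sqrt{\log_b n})$.*

(c) *For $s\le2^{\sqrt{\log n}/6}$, the best ratio achievable in $r$ rounds is at most $(O(br))^r/s$ and at least $\frac12\min\{1,(\Omega(b/\log^9n))^r/s\}$.*

*Proof.* Apply Theorem 5.1 with $\beta=\Theta(b/\log^9n)$, so that $\beta\ge b^{1/6}$. This gives the upper bounds in (a) and (b). Theorem 4.2 gives the lower bounds, with $s=\lfloor\sqrt n\rfloor$ for (b).

The upper bound in (c) is Theorem 4.1. For the other direction, run Theorem 5.1(b) with accuracy $1/10$ and budget $s'=\min\{s,\beta^r\}$. This takes at most $r$ rounds, and submodularity gives $\mathrm{OPT}_{s'}\ge(s'/s)\,\mathrm{OPT}_s$. ∎

## 6 Conclusion

An algorithm that sees its input only through mergeable sketches of polylogarithmic size must rebuild them $\Omega(\sqrt{\log n/\log\log n})$ times to obtain any constant ratio for all budgets. With sufficiently large polylogarithmic sketches, this many rounds give nearly the greedy ratio on every prefix, and the residual bottom-$k$ sketches of [9] are all that is needed. Choosing each seed approximately greedily requires at least quadratically more rounds.

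We have not optimized the logarithmic factors in the sketch size, and we make no claim about practical performance. The lower bounds rely on mergeability. It remains open how many rounds are needed when a node may report an arbitrary $b$-bit function of its reachability set.
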